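\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LW}{\mathcal{L}(W)}
\newcommand{\KW}{\mathbf{K^W}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\thy}{\mathrm{th}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{Limits of Axiomatizability for Logics of\\ False Belief and Radical Ignorance}
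\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transitive and the Euclidean logics of false belief can be finitely axiomatized by translating the usual modal axioms through an almost definability schema. We study how far such results extend. First, we consider dense frames, which are defined by the converse of the transitivity axiom. Their logic of false belief has no sound and complete finite Hilbert calculus, even if arbitrary schematic rules (without side conditions) are allowed. Infinitely many axioms and rules do not suffice either, if the number of variables in each is bounded. Second, we classify the frame classes defined by a single Lemmon--Scott axiom $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$. In four explicit cases, which include symmetry, we give finite and strongly complete axiomatizations. In all other cases, which include density and weak directedness, the logic is canonical, but every axiomatization of it over the minimal logic contains infinitely many non-canonical axioms. Both results also hold for radical ignorance.
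\end{abstract}

\section{Introduction}

The aim of this paper is to find out where the finite axiomatizability of logics of false belief comes to an end.

The operator $W$ of false belief was introduced by Steinsvold~\cite{Steinsvold}. The formula $W\phi$ says that $\phi$ is believed and false, that is, $\Box\phi\land\neg\phi$. Steinsvold axiomatized the minimal logic $\KW$ and several extensions. The transitive case, discussed in~\cite{Steinsvold} and~\cite{GV}, was settled by Fan~\cite{Fan}. Fan observed that $\Box$ can be defined from $W$ at any state where some $W\psi$ is true. He used this \emph{almost definability} to translate the modal axioms 4 and 5, and proved completeness with one canonical model construction. He left the symmetric case open. More recently, Ding and Yang~\cite{DY} developed a general theory of bundled modalities, with bisimulations and a recipe for completeness proofs, in which false belief is one of the examples.

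These results may suggest that every well-behaved modal axiom has a counterpart for $W$, perhaps at the price of an additional rule. We show that this fails already for the converse $\Box\Box p\to\Box p$ of axiom 4, which defines the dense frames. The logic of false belief over dense frames has no Hilbert calculus with a bounded number of variables in each axiom and rule (Thm.~\ref{thm.dense}). The rules may be any schematic rules with finitely many premises and no side conditions. They need not preserve validity on individual frames, so it is not enough to exhibit frames that validate the axioms but not the logic.

We then consider all Lemmon--Scott axioms $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$~\cite{LS}. We prove (Thm.~\ref{thm.dichotomy}) that the logic of false belief over the frames for such an axiom is finitely axiomatizable over $\KW$ iff, possibly after exchanging $(h,i)$ with $(j,k)$, one of the following holds:
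\begin{itemize}
\item[(a)] $i+k\leq1$;
\item[(b)] $h=0$ and $i=j+k$;
\item[(c)] $h=j=0$ and $i=k+1$;
\item[(d)] $(h,i,j,k)=(0,1,1,1)$.
\end{itemize}
Case (a) contains the transitive and Euclidean logics, and also the symmetric logic asked for in~\cite{Fan}. Outside (a)--(d), the logic is valid on its canonical frame, but every axiomatization over $\KW$ contains infinitely many non-canonical axioms. So no translation into canonical axioms, even into infinitely many, is complete there.

The source of both lower bounds is that almost definability needs a witness $\psi$, and that no two states satisfying $W\psi$ are joined by an edge. A finite stock of witnesses therefore covers only sets of bounded chromatic number. The use of chromatic numbers against finite axiomatizability in modal logic goes back to Hughes~\cite{Hughes}. Our argument against canonical axioms follows Hodkinson and Venema~\cite{HV}, Goldblatt and Hodkinson~\cite{GH}, and Kikot~\cite{Kikot}. The closest earlier result is Kikot's dichotomy for the normal modal logics of conditions $\forall x_0\exists x_1\dots\exists x_n\bigwedge x_aRx_b$. Its negative side consists of conditions that are not modally definable. Each of our conditions is defined by one Sahlqvist axiom, and the difficulty arises only in passing from $\Box$ to $W$.

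The paper proceeds as follows. Sec.~\ref{sec.syntax} and Sec.~\ref{sec.minimal} recall the semantics and the canonical model. Sec.~\ref{sec.dense} treats the dense logic, and Sec.~\ref{sec.ls} proves the classification. Sec.~\ref{sec.ri} transfers the results to radical ignorance, and Sec.~\ref{sec.conclusion} concludes.

\section{False belief}

\subsection{Syntax and Semantics}\label{sec.syntax}

Fix a countably infinite set $\BP$ of variables.

\begin{definition}
The language $\mathcal{L}(W,\Box)$ is given by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid W\phi\mid\Box\phi\qquad(p\in\BP),\]
and $\LW$ is its $\Box$-free fragment. In a Kripke model $\M=\lr{S,R,V}$, the connectives and $\Box$ have their usual meaning, and
\[\M,s\vDash W\phi\quad\text{iff}\quad\M,s\nvDash\phi\text{ and }\M,t\vDash\phi\text{ for all }t\text{ with }sRt.\]
For a class $\C$ of frames, $\Log(\C)$ is the set of $\LW$-formulas valid on $\C$.
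\end{definition}

We say that $s$ \emph{sees} $t$ if $sRt$, and we put $R^n(s)=\{t\mid sR^nt\}$, where $R^0$ is the identity. The formula $W\phi$ is false at any state that agrees on $\phi$ with one of its successors, hence at any reflexive state. The formula $W\bot$ is true exactly at the \emph{dead ends}, the states without successors.

\begin{proposition}[Almost definability~\cite{Fan}]\label{prop.ad}
$\vDash W\psi\to(\Box\phi\lra W(\phi\land\psi))$.
\end{proposition}

For variables $q_1,\dots,q_n$, put
\begin{gather*}
\kappa_n=\bigvee_{l=1}^n Wq_l,\qquad [n]\phi=\bigvee_{l=1}^nW(\phi\land q_l),\\
\lr{n}\phi=\bigvee_{l=1}^n\bigl(Wq_l\land\neg W(\neg\phi\land q_l)\bigr).
\end{gather*}
The next fact is immediate from the semantics and Prop.~\ref{prop.ad}.

\begin{fact}\label{fact.colour}
The formulas $[n]\phi\to\Box\phi$ and $\lr{n}\phi\to\Diamond\phi$ are valid, and their converses hold wherever $\kappa_n$ is true. If $X$ is the union of $n$ sets of states, none of which contains an edge or a loop, and $q_l$ is false exactly on the $l$-th set, then $\kappa_n$ is true throughout $X$.
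\end{fact}

Let $\Delta\subseteq\LW$ be closed under subformulas. The \emph{type} $\tp(s)$ of a state is the set of members of $\Delta$ true at it. We will use the following lemma to modify models.

\begin{lemma}\label{lem.transfer}
Let $f$ be a map from a model $\N$ to a model $\M$ that preserves the truth values of the variables in $\Delta$. Suppose that each state $x$ of $\N$ satisfies one of the following:
\begin{itemize}
\item[(1)] $\{\tp(f(y))\mid x\text{ sees }y\}=\{\tp(t)\mid f(x)\text{ sees }t\}$;
\item[(2)] $\tp(f(x))$ contains no formula $W\phi$, and $x$ sees some $y$ with $\tp(f(y))=\tp(f(x))$.
\end{itemize}
Then $x$ and $f(x)$ agree on $\Delta$, for all $x$.
\end{lemma}

\begin{proof}
By induction on formulas. Consider $W\phi$. Under (1), the induction hypothesis shows that $x$ and $f(x)$ agree on both $\phi$ and $\Box\phi$. Under (2), it shows that $x$ and $y$ agree on $\phi$, so $W\phi$ is false at $x$, as it is at $f(x)$.
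\end{proof}

\subsection{Minimal Logic and Canonical Models}\label{sec.minimal}

The system $\KW$ has as axioms all instances of tautologies, of $W\phi\to\neg\phi$ (A1), and of $W\phi\land W\psi\to W(\phi\land\psi)$ (A2). Its rules are modus ponens and
\[\text{R1}\qquad\frac{\phi\to\psi}{W\phi\land\neg\psi\to W\psi}.\]
We write $\KW+\Gamma$ for the logic obtained by adding all substitution instances of members of $\Gamma$ as axioms. A frame that validates $\Gamma$ validates $\KW+\Gamma$.

\begin{definition}
The \emph{canonical model} $\M^c=\lr{S^c,R^c,V^c}$ of $\KW+\Gamma$ consists of the maximal consistent sets, with $V^c(p)=\{s\mid p\in s\}$. Call $s$ \emph{erring} if it contains some $W\psi$, and \emph{unerring} otherwise. An unerring state sees only itself. An erring state $s$ sees $t$ iff $\phi\in t$ whenever $W\phi\in s$.

A logic is \emph{canonical} if it is valid on its canonical frame. A formula $\phi$ is \emph{canonical} if $\KW+\phi$ is.
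\end{definition}

This is Steinsvold's relation. Fan's clause for $W\psi\in s$ reads ``$\phi\in t$ whenever $W(\phi\land\psi)\in s$'', and by A2 it defines the same relation. We use the truth lemma of~\cite{Steinsvold,Fan} throughout: $\M^c,s\vDash\phi$ iff $\phi\in s$, for all $\phi\in\LW$. We give $S^c$ its usual compact topology, whose clopen sets are the truth sets of $\LW$-formulas.

\begin{lemma}\label{lem.closed}
Let $X\subseteq S^c$ be a closed set of erring states, and let $t\notin R^c(X)$. Then there are $\phi_1,\dots,\phi_m\notin t$ such that each $s\in X$ contains some $W\phi_l$. Consequently, $R^c(X)$ is closed.
\end{lemma}

\begin{proof}
Each $s\in X$ contains some $W\phi$ with $\phi\notin t$, and by compactness finitely many of these formulas cover $X$. Then $\phi_1\lor\dots\lor\phi_m$ is true on $R^c(X)$ and false at $t$.
\end{proof}

\subsection{Dense Logic}\label{sec.dense}

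A frame is \emph{dense} if $R\subseteq R^2$. Let $\mathbf{De^W}$ be the set of $\LW$-formulas valid on dense frames. We begin with an infinite axiomatization. For $n\geq1$, put
\[\text{De}_n=\neg\bigl([n][n]p\land\lr{n}\neg p\bigr).\]

\begin{proposition}\label{prop.de}
$\KW+\{\text{De}_n\mid n\geq1\}$ is sound and strongly complete with respect to dense frames.
\end{proposition}

\begin{proof}
Soundness follows from Fact~\ref{fact.colour}. For completeness, modify the canonical model by letting each unerring state see all states. By Lemma~\ref{lem.transfer}, no truth value changes. The new frame is dense at every state that sees an unerring state.

Suppose that $x$ and all its successors are erring, and that $z\in R^c(x)\setminus R^c(R^c(x))$. Apply Lemma~\ref{lem.closed} to the closed set $R^c(x)$ and to $z$, obtaining $\phi_1,\dots,\phi_m$. Choose $\phi_{m+1}$ with $W\phi_{m+1}\in x$. Substitute $\phi_l$ for $q_l$ and $\phi_1\lor\dots\lor\phi_m$ for $p$. Then $[m+1]p$ is true on $R^c(x)$, $\kappa_{m+1}$ is true at $x$, and $p$ is false at $z$. So an instance of $\text{De}_{m+1}$ is false at $x$, a contradiction.
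\end{proof}

\begin{definition}
A \emph{Hilbert calculus} is a set of rules $\alpha_1,\dots,\alpha_m/\beta$, each of which may be applied under every substitution. Axioms are the rules with $m=0$. A rule is \emph{admissible} for a set $\Lambda$ of formulas if, for every substitution $\sigma$, $\sigma\alpha_1,\dots,\sigma\alpha_m\in\Lambda$ implies $\sigma\beta\in\Lambda$.
\end{definition}

Adding the rule of uniform substitution to such a calculus gives no new theorems.

\begin{theorem}\label{thm.dense}
Let $\nu\geq1$. No Hilbert calculus in which each rule has at most $\nu$ variables has $\mathbf{De^W}$ as its set of theorems. In particular, no finite Hilbert calculus does.
\end{theorem}

Fix $n>2^\nu$. Call a state \emph{blank} if all variables are false at it. A \emph{gadget} in a model is a generated submodel consisting of $n$ \emph{vertices} and a blank state $o$, in which each vertex sees exactly $o$ and the other vertices, and $o$ sees exactly itself. Let $\K$ be the class of models in which every edge $xRw$ satisfies one of the following:
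\begin{itemize}
\item[(K1)] $x$ sees a reflexive state;
\item[(K2)] $xR^2w$;
\item[(K3)] $w$ is a blank dead end, and $x$ sees all vertices of some gadget.
\end{itemize}
Let $\Th(\K)$ be the set of $\LW$-formulas true at all states of all models in $\K$.

\begin{proposition}\label{prop.notin}
$\mathbf{De^W}\not\subseteq\Th(\K)$.
\end{proposition}

\begin{proof}
Take a gadget with vertices $v_1,\dots,v_n$, a blank dead end $u$, and a root $v_{n+1}$ that sees exactly $u,v_1,\dots,v_n$. Let $p_l$ be true only at $v_l$. This model is in $\K$. In $\text{De}_{n+1}$, substitute $\neg p_l$ for $q_l$ and $\neg W\bot$ for $p$. Then $\kappa_{n+1}$ holds at every $v_l$. The formula $[n+1]p$ holds at $v_1,\dots,v_n$, since these see no dead end. It holds at $u$, since $u$ is a dead end at which $p$ is false. So this instance of $\text{De}_{n+1}$ is false at the root.
\end{proof}

\begin{proposition}\label{prop.rules}
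Every rule with at most $\nu$ variables that is admissible for $\mathbf{De^W}$ is admissible for $\Th(\K)$.
\end{proposition}

These two propositions imply Thm.~\ref{thm.dense}. The rules of a calculus are admissible for its set of theorems, so a calculus as in the theorem would prove only members of $\Th(\K)$.

The rest of this subsection proves Prop.~\ref{prop.rules}. Conjoining the premises, we may write the rule as $\alpha/\beta$, with variables among $p_1,\dots,p_\nu$. Fix $\sigma$ with $\sigma\alpha\in\Th(\K)$. We will construct a substitution $\tau$ that imitates, on dense models, the behaviour of $\sigma$ on $\K$.

\subsubsection{Guarded Boxes}

Let $\Delta$ consist of the subformulas of $\sigma\alpha$, $\sigma\beta$, $\sigma p_1,\dots,\sigma p_\nu$ and $W\bot$. Let $D$ be its maximal modal depth and $\BP_0$ its set of variables.

Let $\A\in\K$ be the following finite model. For each valuation $c$ of $\BP_0$ on $n$ vertices, it has a gadget with that valuation. These gadgets share the state $o$. In addition $\A$ has a blank dead end $u$. Variables outside $\BP_0$ are false in $\A$.

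As $n>2^\nu$, two vertices of gadget $c$ agree on $\sigma p_1,\dots,\sigma p_\nu$. Exchanging them is a frame automorphism that preserves these truth sets. So the two vertices agree on $\sigma\gamma$ for every formula $\gamma$ in $p_1,\dots,p_\nu$. They also see each other. Hence we can number the vertices $v_{c,1},\dots,v_{c,n}$ so that
\begin{equation}\label{eq.first}
\A,v_{c,1}\nvDash\sigma(W\gamma)\quad\text{for every }\gamma\in\LW\text{ in }p_1,\dots,p_\nu.
\end{equation}

Take new variables $g$ and $m_{c,t}$ $(1\leq t\leq n)$, called \emph{markers}. Let $\BP_1$ consist of $\BP_0$ and the markers. Put
\[O_0=\bigwedge_{p\in\BP_1}\neg p,\qquad O_{e+1}=O_e\land\neg W\neg O_e,\qquad O=O_D.\]
Then $O_{e+1}$ is equivalent to $O_e\land\Diamond O_e$. Call a formula \emph{guarded} if it is equivalent to one built from $\BP_1$ by Boolean connectives, $W$, and the operation $\phi\mapsto\neg O\land\Box\phi$. If $\phi$ is guarded, then so is $\neg O\land\Diamond\phi$.

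\begin{lemma}\label{lem.guarded}
Let $\tau$ substitute guarded formulas for $p_1,\dots,p_\nu$. If $\tau\alpha$ is valid on dense frames, then so is $\tau\beta$.
\end{lemma}

\begin{proof}
Take $q_1,q_2,q_3\notin\BP_1$. Let $\phi'$ result from $\phi$ by replacing each $p\in\BP_1$ with $p\land\kappa_3$. Then $\neg O_0'$ implies $\kappa_3$, and $O'_e\land\neg O'_{e+1}$ implies $W\neg O'_e$. So $\neg O'$ implies $\bigvee_{\psi\in\Psi}W\psi$, where $\Psi=\{q_1,q_2,q_3,\neg O_0',\dots,\neg O'_{D-1}\}$. By Prop.~\ref{prop.ad},
\[\vDash(\neg O'\land\Box\phi)\lra\Bigl(\neg O'\land\bigvee_{\psi\in\Psi}W(\phi\land\psi)\Bigr).\]
It follows that each $(\tau p_l)'$ is equivalent to an $\LW$-formula. Now $(\tau\alpha)'$ is valid on dense frames, being an instance of $\tau\alpha$. By admissibility, so is $(\tau\beta)'$.

Given a dense model $\lr{S,R,V}$, consider $S\times\{1,2,3\}$, where $(s,a)$ sees $(t,b)$ iff $sRt$ and $a\neq b$. This frame is dense, and the projection to $S$ is a surjective bounded morphism. Pull back the valuation of $\BP_1$, and make $q_l$ false exactly on $S\times\{l\}$. Then $\kappa_3$ is true everywhere, so $\tau\beta$ is true throughout the new model. Hence it is true throughout the given one.
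\end{proof}

\subsubsection{The Substitution}

The idea is as follows. An edge of kind (K3) can be given an intermediate state that imitates $v_{c,1}$. But in an arbitrary dense model, a state might use such an intermediate without seeing the rest of a gadget. Density gives this state a chain of further successors leading to the intermediate. We arrange that such a chain supplies another intermediate, or runs through a whole gadget, or causes the state to imitate $o$ or a predecessor of $o$.

For a finite set $X$ of formulas, let $\nabla X=\Box\bigvee X\land\bigwedge_{\phi\in X}\Diamond\phi$. For a marker $m$, let $m!$ say that $m$ is the only true marker. Let $\mathrm{val}_{c,t}$ be the conjunction of the $\BP_0$-literals true at $v_{c,t}$. Define
\begin{align*}
U&=O_0\land W\bot,\\
G^0_{c,t}&=\mathrm{val}_{c,t}\land g!,\\
G^{e+1}_{c,t}&=G^0_{c,t}\land\nabla(\{O\}\cup\{G^e_{c,s}\mid s\neq t\}),\qquad G_{c,t}=G^{D+2}_{c,t},\\
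Z_{c,1}&=\mathrm{val}_{c,1}\land m_{c,1}!\land\nabla\{O,U,G_{c,1}\},\\
Z_{c,t}&=\mathrm{val}_{c,t}\land m_{c,t}!\land\nabla(\{O,Z_{c,t-1}\}\cup\{G_{c,s}\mid s\neq t\})\quad(2\leq t\leq n),\\
\mathrm{St}&=\neg O\land\neg\Diamond U\land\bigvee_{c}\bigvee_{t<n}(\Diamond Z_{c,t}\land\neg Z_{c,t+1}),\\
E&=\neg O\land\Diamond\mathrm{St}.
\end{align*}
All these formulas are guarded, because a marker implies $\neg O$. Call a state \emph{stray} if it satisfies $\mathrm{St}$, \emph{erased} if it satisfies $E$, and \emph{active} if it satisfies some $Z_{c,1}$. A state that is neither erased nor active is \emph{ordinary}.

The markers make the formulas $Z_{c,t}$ mutually exclusive, and incompatible with $O$, $U$ and all $G^e_{c',s}$. So the definitions show that no state satisfying $O$, $U$, $Z_{c,t}$, or $G^e_{c,t}$ with $e\geq1$ is stray. Hence no state satisfying $O$, $U$, $Z_{c,t}$, or $G^e_{c,t}$ with $e\geq2$ is erased.

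For $\delta\in\Delta$ we define a guarded formula $\delta^*$. The operation $*$ commutes with Boolean connectives. If $\delta$ is a variable or has the form $W\epsilon$, then $\delta^*$ is the Boolean combination that expresses this definition by cases:
\begin{itemize}
\item where $Z_{c,1}$ holds, $\delta^*$ has the truth value that $\delta$ has at $v_{c,1}$ in $\A$;
\item where $E$ holds, $\delta^*$ has the truth value that $\delta$ has at $o$ in $\A$;
\item elsewhere, $p^*$ agrees with $p$, and $(W\epsilon)^*$ agrees with $W(\epsilon^*)$.
\end{itemize}
Put $\tau p_l=(\sigma p_l)^*$. The \emph{label} of a state $x$ is $\lambda(x)=\{\delta\in\Delta\mid x\vDash\delta^*\}$.

\begin{lemma}\label{lem.labels}
In every model, a state satisfying $O\lor E$ has label $\tp(o)$, a state satisfying $U$ has label $\tp(u)$, and a state satisfying $G_{c,t}\lor Z_{c,t}$ has label $\tp(v_{c,t})$. The types are those in $\A$.
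\end{lemma}

\begin{proof}
For $E$ and $Z_{c,1}$ this holds by definition. A $U$-state is an ordinary dead end at which $\BP_0$ is false, so its label is $\tp(u)$.

We show by induction on $e$ that the label of an $O_e$-state agrees with $\tp(o)$ up to modal depth $e$. Such a state is erased or ordinary, and we may assume the latter. It agrees with $o$ on variables. If $e>0$, both the state and one of its successors satisfy $O_{e-1}$. So they agree on $\epsilon^*$ for $\epsilon$ of depth below $e$, and $W(\epsilon^*)$ is false, as required.

Next, the label of a $G^{e+2}_{c,t}$-state agrees with $\tp(v_{c,t})$ up to depth $e$. Indeed, the state is ordinary and has the $\BP_0$-valuation of $v_{c,t}$. For $e>0$, by induction, the labels of its successors are, up to depth $e-1$, exactly the types of the successors of $v_{c,t}$. The same argument, with induction on $t$, applies to $Z_{c,t}$ for $t\geq2$, because $v_{c,t}$ sees $v_{c,t-1}$.
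\end{proof}

\begin{lemma}\label{lem.commute}
For each subformula $\gamma$ of $\alpha$ or $\beta$, the formula $\tau\gamma\lra(\sigma\gamma)^*$ is valid on dense frames.
\end{lemma}

\begin{proof}
By induction on $\gamma$. We need only check that $W((\sigma\gamma)^*)$ and $(W\sigma\gamma)^*$ agree, for a subformula $W\gamma$. At ordinary states this is the definition. At other states the second formula is false, by~\eqref{eq.first} or because $o$ is reflexive. So it suffices to find a successor with the same label.

A $Z_{c,1}$-state sees a $G_{c,1}$-state. An erased state $x$ sees a stray state $w$. By density, $xRyRw$ for some $y$, and this $y$ satisfies $O\lor E$. In both cases Lemma~\ref{lem.labels} applies.
\end{proof}

\begin{lemma}\label{lem.premise}
$\tau\alpha$ is valid on dense frames.
\end{lemma}

\begin{proof}
Let $\N$ be dense, and let $Y$ be its set of ordinary states that do not satisfy $O$. Form a model $\N^\circ$ by adding the states of $Y$ to $\A$. Label the states of $\A$ by their types. Each $y\in Y$ keeps its label and its $\BP_0$-valuation, and other variables are false. It sees all states of $\N^\circ$ whose label is the label of one of its $\N$-successors.

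By Lemma~\ref{lem.labels}, every label in $\N$ occurs in $\N^\circ$. Since the states in $Y$ are ordinary, induction on $\Delta$ shows that the type of each state in $\N^\circ$ is its label. We claim that $\N^\circ\in\K$. Then every label contains $\sigma\alpha$, and Lemma~\ref{lem.commute} finishes the proof.

The edges of $\A$ satisfy (K1). Consider an edge from $x\in Y$ to $w$, and let $w_0$ be an $\N$-successor of $x$ with the label of $w$. If some $\N$-successor of $x$ satisfies $O\lor E$, then $x$ sees $o$ in $\N^\circ$, and (K1) holds. Assume otherwise. Then every $\N$-successor of $x$ is active or in $Y$. None is stray, since $x$ satisfies neither $O$ nor $E$. Assume also that (K2) fails. Then
\begin{itemize}
\item[$(\dagger)$] no $\N$-successor of $x$ that lies in $Y$ has an $\N$-successor with label $\lambda(w_0)$.
\end{itemize}
By density, $x$ has $\N$-successors $y_1,\dots,y_n$ such that $y_1$ sees $w_0$ and $y_{t+1}$ sees $y_t$. By $(\dagger)$, $y_1$ satisfies some $Z_{c,1}$. Hence $w_0$ satisfies $U$ or $G_{c,1}$. Active states see no $Z$-states, so $y_2\in Y$, and $(\dagger)$ gives $\lambda(w_0)\neq\lambda(y_1)$. By Lemma~\ref{lem.labels}, $w_0$ must satisfy $U$.

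Suppose that $y_t\vDash Z_{c,t}$ and $t<n$. Then $y_{t+1}$ is not active, so it is in $Y$, and by $(\dagger)$ it sees no $U$-state. As it is not stray, it satisfies $Z_{c,t+1}$. Thus $y_t\vDash Z_{c,t}$ for all $t$, and in $\N^\circ$ the state $x$ sees $v_{c,1},\dots,v_{c,n}$. Finally, $w$ has type $\tp(u)$ and $W\bot\in\Delta$, so $w$ is a blank dead end. Hence (K3) holds.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop.rules}]
By Lemmas~\ref{lem.guarded}, \ref{lem.commute} and~\ref{lem.premise}, $\sigma\beta$ belongs to every label in every dense model. Let $\M\in\K$. We may assume that variables outside $\BP_0$ are false in $\M$. It suffices to extend $\M$ to a dense model $\M^+$ in which the label of each old state is its type in $\M$.

Start from the disjoint union of $\M$ and $\A$. Add states $z_{c,t}$ for all $c$ and all $t\geq1$. Give $z_{c,t}$ the $\BP_0$-valuation of $v_{c,t}$, where the second index of $v$ is read modulo $n$. Make $g$ true exactly at the vertices of $\A$, and make $m_{c,t}$ true exactly at $z_{c,t}$, for $t\leq n$. Add edges as follows.
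\begin{itemize}
\item The state $z_{c,1}$ sees $o$, $v_{c,1}$ and all blank dead ends.
\item For $t\geq2$, the state $z_{c,t}$ sees $z_{c,t-1}$ and the successors of $v_{c,t}$.
\item Suppose that a state $r$ of $\M$ sees a blank dead end and all vertices of a gadget. Choose $c$ such that this gadget is isomorphic to gadget $c$ of $\A$ (before markers were added), and let $r$ see all $z_{c,t}$.
\item Every reflexive state sees all states.
\end{itemize}

The model $\M^+$ is dense at every state that sees a reflexive state. This covers all edges that start outside $\M$, and those satisfying (K1). The remaining old edges satisfy (K2) or have an intermediate $z_{c,1}$. A new edge from $r$ to $z_{c,t}$ has the intermediate $z_{c,t+1}$. So $\M^+$ is dense.

In $\M^+$ we have $o\vDash O$ and $v_{c,t}\vDash G_{c,t}$. Hence, for $t\leq n$, the formula $Z_{c,t}$ holds exactly at $z_{c,t}$. Every predecessor of $z_{c,t}$ other than $z_{c,t+1}$ sees a blank dead end. So no state is stray, and all states except the $z_{c,1}$ are ordinary.

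Let $f$ fix the states of $\M$ and $\A$ and send $z_{c,t}$ to $v_{c,t}$. Then $\lambda(x)=\tp(f(x))$ for all $x$, with types computed in the original models. At $z_{c,1}$ this is the definition. At the other states the induction in the proof of Lemma~\ref{lem.transfer} applies, because reflexive states satisfy condition (2) of that lemma and the rest satisfy (1). Therefore $\sigma\beta$ is true throughout $\M$.
\end{proof}

\subsection{Lemmon--Scott Logics}\label{sec.ls}

For $h,i,j,k\geq0$, let $\C(h,i,j,k)$ be the class of frames in which
\[xR^hy\text{ and }xR^jz\quad\text{imply}\quad R^i(y)\cap R^k(z)\neq\emptyset.\]
These are the frames for $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$. Note that $\C(h,i,j,k)=\C(j,k,h,i)$. Call $(h,i,j,k)$ \emph{tame} if it or $(j,k,h,i)$ satisfies one of the conditions (a)--(d) in the introduction.

\begin{theorem}\label{thm.dichotomy}
Let $\C=\C(h,i,j,k)$.
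\begin{itemize}
\item[(1)] If $(h,i,j,k)$ is tame, there is a finite $\Gamma$ such that $\KW+\Gamma$ is sound and strongly complete with respect to $\C$.
\item[(2)] Otherwise $\Log(\C)$ is canonical, but every $\Gamma$ with $\KW+\Gamma=\Log(\C)$ contains infinitely many non-canonical formulas, and contains formulas with arbitrarily many variables.
\end{itemize}
\end{theorem}

For example, weak directedness $(1,1,1,1)$ is not tame. The axiom $\Box^mp\to\Box^np$ is tame iff $m\leq1$ or $m=n$.

\subsubsection{Finite Axiomatizations}

Put $B_\psi\phi=(\phi\lor W\phi)\land(W\psi\to W(\phi\land\psi))$. A \emph{clause} is a disjunction of formulas $\Box^n\phi$ with $n\geq0$ and $\phi\in\LW$. Its \emph{translation} replaces each occurrence of $\Box$ by $B_q$, with a different new variable $q$ for each occurrence.

\begin{lemma}\label{lem.clause}
A clause implies its translation. If the translation belongs to $\KW+\Gamma$, then every $\LW$-instance of the clause is true throughout the canonical model.
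\end{lemma}

\begin{proof}
The first claim follows from $\vDash\Box\phi\to B_\psi\phi$. For the second, suppose that $sR^ct$ and $\phi\notin t$. Then $B_\psi\phi$ is false at $s$ for some $\psi$. Indeed, if $s$ is unerring, then $s=t$ and the first conjunct fails. Otherwise take $W\psi\in s$, and the second conjunct fails. If an instance of the clause is false at $s$, choose a refuting path for each disjunct and apply this observation backwards along it. This gives an instance of the translation that is false at $s$.
\end{proof}

From now on, to adopt a clause as an axiom means to adopt its translation. Let
\[H_{a,b}=\Box^a\neg Wp\lor\Box^bp.\]
This clause is true at $x$ whenever $R^a(x)\times R^b(x)\subseteq R$. Conversely, if all its instances are true at a state $x$ of a canonical model, then every erring state in $(R^c)^a(x)$ sees all of $(R^c)^b(x)$.

\begin{proposition}\label{prop.easy}
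In each row of the following table, the axioms are valid on $\C(h,i,j,k)$, and the canonical frame of the resulting extension of $\KW$ belongs to that class.
\[
\begin{array}{l|l}
(h,i,j,k)&\text{axioms}\\\hline
(h,0,j,0)&\Box^h\neg p\lor\Box^jp\\
(0,1,j,0)&H_{0,j}\\
(0,j+k,j,k)&\text{none if }k=0;\ \ \Box^j\neg W\bot\text{ if }k\geq1\\
(0,1,1,1)&\neg Wp\lor\Box\neg W\neg p\\
(0,k+1,0,k),\ k\geq1&\neg W\bot,\ \ \neg W^{k+1}p
\end{array}
\]
\end{proposition}

\begin{proof}
Validity is immediate from the frame conditions. For the last row, note that $W^{k+1}p$ implies $\Box^kWp$, and hence $\Box^{k+1}p\land\Box^k\neg p$. For the canonical frames we use Lemma~\ref{lem.clause}.

The first row holds because distinct states are separated by a formula. In the second, $H_{0,j}$ handles erring states, and unerring states reach only themselves. In the third, the condition is trivial for $k=0$. For $k\geq1$ it is equivalent to saying that no path of length $j$ ends in a dead end.

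For the fourth row, let $xR^cz$. If $z$ is unerring, it is a common successor of $x$ and $z$. Otherwise both states are erring. If they have no common successor, then Lindenbaum's Lemma and A2 give $W\phi\in x$ and $W\psi\in z$ with $\vdash\psi\to\neg\phi$. Since $\phi\in z$, rule R1 yields $W\neg\phi\in z$. This contradicts the clause.

For the last row, the canonical frame is serial. Fix $x$ and put $L_t=(R^c)^t(x)$. An unerring state in $L_0\cup\dots\cup L_k$ lies in $L_k\cap L_{k+1}$, so assume that there is none. Then $L_k$ and $L_{k+1}$ are closed by Lemma~\ref{lem.closed}. If they are disjoint, some $\phi$ is true on $L_{k+1}$ and false on $L_k$. By induction on $t\leq k$, using seriality, $W^t\phi$ is true on $L_{k+1-t}$ and false on $L_{k-t}$. Hence $W^{k+1}\phi\in x$, a contradiction.
\end{proof}

The remaining tame classes are the $\C(h,1,j,0)$ with $h\geq1$. Their condition is $R^h(x)\times R^j(x)\subseteq R$. Suppose that $(h,j)\neq(1,0)$, and put $e=|j-h-1|$. Define
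\[
Q=\begin{cases}
\{(a,b)\mid a,b\geq j,\ b\equiv a+1\ (\mathrm{mod}\ e)\}&\text{if }j\leq h,\\
\{(a,a+1)\mid a\geq h\}&\text{if }j=h+1,\\
\{(h,j)\}\cup\{(a,b)\mid a\geq h,\ b>j,\ b\equiv a+1\ (\mathrm{mod}\ e)\}&\text{if }j\geq h+2.
\end{cases}
\]

\begin{lemma}\label{lem.levels}
Let $h\geq1$, $(h,j)\neq(1,0)$ and $j\neq h+1$. Let $x$ be a state of a frame in $\C(h,1,j,0)$, and put $L_t=R^t(x)$. If $L_{h+2j}\neq\emptyset$, then $L_a\times L_b\subseteq R$ for all $(a,b)\in Q$.
\end{lemma}

\begin{proof}
We know that $L_h\times L_j\subseteq R$.

\emph{Case $j\geq h+2$.} Here $j=h+1+e$ and $L_j\subseteq L_{h+1}$. So $L_{t+e}\subseteq L_t$ for $t\geq h+1$. This proves the claim for $a=h$.

Let $x,z_1,\dots,z_{j+1}$ be a path. Since $z_h$ sees all of $L_j$, we have $L_j\subseteq R^h(z_1)$, while $z_{j+1}\in R^j(z_1)$. Hence $L_j\times L_{j+1}\subseteq R$. As $\emptyset\neq L_{j+e}\subseteq L_j$, we get $L_{j+1}\subseteq L_{j+e+1}$. Thus $L_{t+e}=L_t$ for $t>j$.

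Now suppose that $a\geq h$ and $L_a\times L_b\subseteq R$. For $y\in L_{a+1}$, let $w$ lie $h$ steps before $y$ on a path of length $a+1$ from $x$. Then $\{y\}\cup L_b\subseteq R^h(w)$, so $L_{b+e+1}\subseteq R^j(w)$. Hence $L_{a+1}\times L_{b+e+1}\subseteq R$. Induction from $(h,j)$ and periodicity give the claim for $a>h$.

\emph{Case $j=h$.} Every $w\in L_t$ with $t\geq h$ has an $R^{h-1}$-predecessor, so $R(w)\times R(w)\subseteq R$. Put $X_t=L_h\cup\dots\cup L_t$. We show $X_t\times X_t\subseteq R$ by induction on $t\geq h$. Let $z\in L_{t+1}$, with predecessor $w\in L_t$. Then $X_t\cup\{z\}\subseteq R(w)$, so all of $X_t$ sees $z$. Thus any state of $L_h$ sees all of $X_{t+1}$, and therefore $X_{t+1}\times X_{t+1}\subseteq R$.

\emph{Case $j<h$.} Here $h\geq2$. Put $d=h-j$, so that $e=d+1$. Fix $w\in L_h$. It sees all of $L_j$, so it lies on a cycle. We work in the subframe generated by $w$. This contains $L_t$ for all $t\geq j$, and each of its states has a predecessor in it.

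If $zR^dy$, then applying the frame condition to an $R^j$-predecessor of $z$ gives $yRz$. So $R^d\subseteq R^{-1}$, and in particular the subframe is serial. Every edge therefore begins a path of length $d$, which closes to a cycle of length $e$. Hence $R^{-1}=R^d$, and $R^e$ contains the identity. The frame condition now says that $R^{dh+j}\subseteq R$, where $dh+j=1+e(h-1)$. As $h\geq2$, we obtain $R^{1+e}\subseteq R$, and so $R^{1+te}\subseteq R$ for all $t\geq0$.

Finally, let $y\in L_a$ and $z\in L_b$ with $(a,b)\in Q$. There is a path from $y$ through $w$ to $z$ of length $d(a-j+1)+(b-j+1)$. This is congruent to $b-a\equiv1$ modulo $e$, so $yRz$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.dichotomy}(1)]
By Prop.~\ref{prop.easy}, it remains to treat $\C=\C(h,1,j,0)$ with $h\geq1$. Adopt the axiom $H_{h,j}$. If $(h,j)\neq(1,0)$ and $j\neq h+1$, fix a positive multiple $M\geq j$ of $e$, and also adopt
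\begin{equation}\label{eq.extra}
\Box^{h+2j}\bot\lor H_{a,b}\qquad\text{for }(a,b)\in Q\text{ with }a,b\leq j+1+M.
\end{equation}
These axioms are sound by Lemma~\ref{lem.levels}.

Let $x\in S^c$ and put $L_t=(R^c)^t(x)$. We must satisfy $x$ on a frame in $\C$. If no unerring state is reachable from $x$, then by $H_{h,j}$ the subframe generated by $x$ will do. So assume that one is reachable. Then every $L_t$ is nonempty. Note that all predecessors of an erring state are erring.

Consider the pairs $(t,s)$ with $s\in L_t$, and call $t$ the \emph{level}. Give $(t,s)$ the valuation of $s$, and let it see $(t+1,s')$ whenever $sR^cs'$. We will add further edges from $(a,s)$ to $(b,s')$, in such a way that $sR^cs'$ whenever $s$ is erring. Then Lemma~\ref{lem.transfer} applies to the projection: condition (1) holds for erring $s$, and (2) holds for unerring $s$, with the successor $(t+1,s)$. So $(0,x)$ satisfies all formulas in $x$.

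If $(h,j)=(1,0)$, add the converses of all edges. This is allowed by $H_{1,0}$, and the resulting frame is symmetric.

Otherwise add all edges from level $a$ to level $b$, for $(a,b)\in Q$. We first check that this is allowed, that is, that each erring $s\in L_a$ sees all of $L_b$.
\begin{itemize}
\item Let $j=h+1$. We use induction on $a\geq h$, and the base case is $H_{h,j}$. Take a path of length $a+1$ from $x$ to an erring $s$, and let $w$ lie $h$ steps before $s$ on it. The state just before $s$ sees all of $L_{a+1}$. So $L_{a+2}\subseteq(R^c)^{h+1}(w)$, and $H_{h,j}$ applies at $w$.
\item Let $j\neq h+1$, and put $\mu=\min(h,j)$. Since $a\geq\mu$, there is an erring state in $L_\mu$. By~\eqref{eq.extra} it sees all of $L_{\mu+1+M}$. Hence $L_{t+M}\subseteq L_t$ for $t>\mu$. We may therefore subtract $M$ from $a$ or $b$ whenever it exceeds $j+1+M$. The pair stays in $Q$, and in the end~\eqref{eq.extra} applies.
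\end{itemize}

We now check that the new frame is in $\C$. Take paths of lengths $h$ and $j$ from a common state, ending at levels $a$ and $b$. It suffices to show that $(a,b)\in Q$. This is clear if $j=h+1$. In the other cases every edge raises the level by $1$ modulo $e$, so $b\equiv a+1$. Every added edge ends at a level at least $j$, so $a\geq\min(h,j)$ and $b\geq j$.

The only case left is $j\geq h+2$ and $b=j$. No path returns to level $j$ from a higher level. So the levels strictly increase along the second path, and it starts at level $0$. Added edges start at levels at least $h$, whence $a=h$.
\end{proof}

\begin{remark}
For symmetry, the proof used only that $sR^ct$ implies $tR^cs$ for erring $t$. The last section of~\cite{Fan} notes this property for the system $\mathbf{B^W}$ proposed there. So that system is strongly complete for symmetric frames as it stands.
\end{remark}

\subsubsection{Barely Canonical Logics}

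Fix $\C=\C(h,i,j,k)$. Canonicity follows by adapting Fine's saturation argument~\cite{Fine}. Write $\thy(s)$ for the set of $\LW$-formulas true at $s$.

\begin{proposition}\label{prop.canonical}
$\Log(\C)$ is canonical.
\end{proposition}

\begin{proof}
The class $\C$ is elementary and closed under disjoint unions. So some $\omega$-saturated model over $\C$ satisfies each $\Log(\C)$-consistent formula, and $\thy$ maps this model onto $S^c$.

Suppose that $W\psi\in\thy(s)$. Clearly $\thy$ maps $R(s)$ into $R^c(\thy(s))$. Let $t\in R^c(\thy(s))$. Each $\phi\in t$ holds at a successor of $s$, since otherwise $W(\neg\phi\land\psi)\in\thy(s)$. By saturation, $t$ is the theory of a successor of $s$.

Suppose that $\thy(s)$ is unerring. Each $\phi\in\thy(s)$ holds at a successor of $s$, since $W\neg\phi$ is false at $s$. By saturation, $s$ has a successor with the same theory.

Thus Lemma~\ref{lem.transfer} applies to $\thy$, for any valuation on the canonical frame and its pullback. The claim follows.
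\end{proof}

For the lower bounds we insert graphs into finite frames. Graphs are nonempty, undirected and without loops, and $\chi(G)$ is the chromatic number. Let $\widehat G$ consist of three copies of $G$, together with all edges between different copies.

\begin{definition}
A \emph{template} is a finite serial frame $T$ whose reflexive states are divided into \emph{graph states} and \emph{sinks}, where a sink sees only itself. The frame $T[G]$ is obtained by replacing each graph state and its loop with a copy of $\widehat G$. An edge between distinct states of $T$ is replaced with all edges, in the same direction, between the corresponding sets.

A template is \emph{repairable} if one of the following holds.
\begin{itemize}
\item[(I)] $\max(i,k)\geq2$, and every state reaches a reflexive state in fewer than $\max(i,k)$ steps. If $i=k$, one exceptional state is allowed.
\item[(II)] $i=k=1$, every state sees a reflexive state, and any two non-sinks $y\in R^h(x)$ and $z\in R^j(x)$ have a common successor.
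\end{itemize}
\end{definition}

\begin{lemma}\label{lem.repair}
Let $T$ be repairable, let $\phi\in\Log(\C)$, and let $\Delta$ be the set of subformulas of $\phi$. Then $T[G]\vDash\phi$ if $\chi(G)>2^{|\Delta|}$. The same holds if $\phi$ has at most $\nu$ variables and $G$ is a complete graph on more than $2^\nu$ vertices.
\end{lemma}

\begin{proof}
Fix a valuation on $T[G]$. Each copy of $G$ contains an edge whose ends have the same type. In the first case this is because the types cannot form a proper colouring. In the second, two vertices agree on the variables of $\phi$ and are exchanged by an automorphism. Choose an end $v$ of such an edge in each copy. No formula $W\psi\in\Delta$ is true at $v$. Add a new \emph{twin} of $v$, with the valuation of $v$, which is seen by all old states that see $v$.

Call the twins and the sinks \emph{free}. In case (I), let each free state see all states. In case (II), let each free state see exactly the free states. By Lemma~\ref{lem.transfer}, the types of the old states do not change. So it suffices to show that the new frame is in $\C$. It is serial. Moreover, if a state of $T$ sees a graph state, then each state replacing it sees at least two of the three twins belonging to that graph state.

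In case (I), put $m=\max(i,k)$. Every non-exceptional state $y$ reaches a free state in fewer than $m$ steps, so $R^m(y)$ is the whole frame. With seriality, this gives the condition. An exceptional state is irreflexive in $T$, so it remains a single state. As $i=k$ in that case, the condition also holds for pairs involving it.

In case (II), every state sees a free state. So $y$ and $z$ have a common successor if either is free. If neither is free, the paths from $x$ to $y$ and $z$ avoid free states, and they project to $T$. The projections of $y$ and $z$ have a common successor $w$ in $T$. If $w$ is a graph state, then $y$ and $z$ see a common twin. Otherwise they both see $w$.
\end{proof}

Take a variable $p_s$ for each state $s$ of $T$, and put $\delta^0_s=p_s\land\bigwedge_{t\neq s}\neg p_t$. For a sink $s$, let $\delta^{d+1}_s=\delta^0_s$. For other $s$, let
\[\delta^{d+1}_s=\delta^0_s\land\Box\bigvee_{t\in R(s)}\delta^d_t\land\bigwedge_{t\in R(s)}\Diamond\delta^d_t.\]
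Call $T$ \emph{obstructed} if some $\delta^d_s$ is unsatisfiable on $\C$.

\begin{lemma}\label{lem.refute}
Let $T$ be obstructed. For each $b\geq1$ there is $\theta_b\in\Log(\C)$ such that $T[G]\nvDash\theta_b$ whenever $\chi(G)\leq b$.
\end{lemma}

\begin{proof}
Put $n=3b|T|$. In the unsatisfiable formula $\delta^d_s$, replace $\Box$ by $[n]$ and $\Diamond$ by $\lr{n}$, and let $\theta_b$ be the negation of the result. All modalities in $\delta^d_s$ occur positively, so $\theta_b\in\Log(\C)$ by Fact~\ref{fact.colour}.

The projection $T[G]\to T$ is a bounded morphism. Let $p_t$ be true exactly on the fibre of $t$. The non-sinks of $T[G]$ can be properly coloured with $n$ colours, so we can make $\kappa_n$ true at all of them. By induction on $d$ and Fact~\ref{fact.colour}, the modified $\delta^d_t$ is true on the fibre of $t$, for every $t$. So $\theta_b$ is refuted.
\end{proof}

\begin{proposition}\label{prop.templates}
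If $(h,i,j,k)$ is not tame, there is a repairable and obstructed template.
\end{proposition}

\begin{proof}
Below, $g,g',g''$ are graph states and $o,o'$ are sinks. Apart from their loops, only the listed edges are present.

Suppose first that $m=\max(i,k)\geq2$. We use templates without sinks. Such a template is obstructed if it is not in $\C$: if the condition fails at $x$ in $T$, it fails at every state satisfying $\delta^d_x$, for $d\geq\max(h+i,j+k)$.

\emph{Case 1: $h,j\geq1$.} Take paths of lengths $h$ and $j$ from $x$ to $y$ and to $z$, disjoint apart from $x$. Let $y$ see $g$, let $z$ see $g'$, and let the other states of the paths see $g''$. Then (I) holds, and $R^i(y)\cap R^k(z)=\emptyset$.

\emph{Case 2: $h=0$ or $j=0$.} By symmetry assume $h=0$. As the tuple is not tame, $i\neq j+k$, and $|i-k|\geq2$ if $j=0$. Put $t=m$ if $j=1$ and $i=k$, and put $t=m-1$ otherwise. Then
\[\min(i,j+k)<j+t.\]
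For $j=0$ this follows from $|i-k|\geq2$, and for $j\geq2$ from $i\leq m$. For $j=1$ it holds in each of the cases $i<k$, $i=k$ and $i\geq k+2$.

Take a path $x_0,\dots,x_{j+t}$ with $x_{j+t}=g$, and let $x_0,\dots,x_{j-1}$ also see $g'$. Then (I) holds, with the exception $x_j$ when $t=m$. We have
\[R^i(x_0)\subseteq\{x_{\min(i,j+t)},g'\},\qquad R^k(x_j)=\{x_{\min(j+k,j+t)}\}.\]
These sets are disjoint, by the inequality above and $i\neq j+k$.

\medskip

The remaining non-tame tuples have $i=k=1$ and $h+j\geq2$. Assume $h\leq j$. In each template below, every state sees a reflexive state.

To show obstruction, we suppose that $\delta^d_s$ holds somewhere in a model over $\C$, where $s$ is the root and $d$ is large. Call a state a \emph{copy} of $t$ if it satisfies $\delta^{d'}_t$, with $d'$ large enough for the finitely many steps still to be taken. No state is a copy of two different states. A copy of a non-sink $t$ sees copies of all successors of $t$, and nothing else. We choose copies of the displayed paths and keep their names.

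\emph{Case 3: $h\geq1$ and $j\leq h+1$.} Take paths $x,y_1,\dots,y_j,g$ and $x,z_1,\dots,z_j,g'$. Let all irreflexive states see $o$. Two non-sinks at distances $h$ and $j$ from $x$ both see $o$. Two non-sinks at these distances from any other state both see $g$ or both see $g'$. So (II) holds.

In the model, continue the two paths by copies $y_{j+1},\dots$ of $g$ and copies $z_{j+1},\dots$ of $g'$. The states $y_h$ and $z_j$ have a common successor $w$. Since $w\in R^h(y_1)$ and $y_{j+1}\in R^j(y_1)$, the state $w$ sees a copy $v$ of $g$. If $j\geq2$, then $v\in R^j(z_2)$, while $z_{h+2}\in R^h(z_2)$ is a copy of $g'$. If $h=j=1$, then by symmetry $w$ also sees a copy of $g'$. In both cases a copy of $g$ and a copy of $g'$ have a common successor, which is impossible.

\emph{Case 4: $h\geq1$ and $j\geq h+2$.} Put $N=2j-h-1$, so that $N\geq j+1$. Take paths $x_0,\dots,x_N$ and $x_0,y_1,\dots,y_h$, and one more irreflexive state $c$. Let $y_h$ see $g$ and $c$, and let $x_j$ see $c$. Let every $x_t$ see $o'$. Let every non-sink other than $y_h$ and $x_{j+1}$ see $o$.

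For (II), only pairs involving $y_h$ or $x_{j+1}$ need checking. A pair involving $y_h$ arises from $x_0$, and its other member is $x_j$ or $g$. Then $c$ or $g$, respectively, is a common successor. A pair involving $x_{j+1}$ arises from some $x_t$ with $1\leq t\leq j$. The only path from $x_t$ to $c$ has the same length as the only path to $x_{j+1}$, and $h\neq j$. So the other member is some $x_s$, and both see $o'$.

In the model, the condition at $x_{j-h-1}$ gives a common successor $w$ of $x_{j-1}$ and $x_N$. Since $w\in R^j(x_0)$, the states $y_h$ and $w$ have a common successor $v$, which is a copy of $g$ or $c$. Now $v\in R^j(x_{j-h+1})$, by the path through $x_N$ and $w$, and $x_{j+1}\in R^h(x_{j-h+1})$. So $v$ and $x_{j+1}$ have a common successor. It is a copy of $g$ or $o$, but in $T$ the state $x_{j+1}$ sees neither.

\emph{Case 5: $h=0$ and $j\geq2$.} Take a path $x_0,\dots,x_{2j-1}$. Let $x_0,\dots,x_{2j-2}$ see $g$, and let $x_{j-1}$ and $x_{2j-1}$ see $o$. The two ends of a path of length $j$ between non-sinks both see $g$, unless they are $x_{j-1}$ and $x_{2j-1}$, which both see $o$. So (II) holds.

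In the model, $x_{j-1}$ and $x_{2j-1}$ have a common successor $w$. Since $w\in R^j(x_0)$, the states $x_0$ and $w$ have a common successor, which is a copy of $x_1$ or $g$. Both $x_1$ and $g$ see $g$, so $R^j(w)$ contains a copy of $g$. By the condition at $w$, the state $w$ sees a copy of $g$. Hence $R^j(x_{2j-1})$ contains a copy of $g$. By the condition again, $x_{2j-1}$ sees a copy of $g$, which is impossible.
\end{proof}

We need the following result of Hodkinson and Venema~\cite[Thm.~2.3]{HV}; see also~\cite[Thm.~7.2]{Kikot}.

\begin{theorem}\label{thm.hv}
For each $a\geq2$ there are finite graphs $J_0,J_1,\dots$ and surjective homomorphisms $\rho_t:J_{t+1}\to J_t$ such that, for every $t$:
\begin{itemize}
\item[(1)] if $\rho_t(x)$ is adjacent to $y$, then $x$ is adjacent to a vertex in $\rho_t^{-1}(y)$;
\item[(2)] $J_t$ has no odd cycle of length at most $t$;
\item[(3)] $\chi(J_t)=a$.
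\end{itemize}
\end{theorem}

Given $a,b\geq2$, let $G_t$ be the disjoint union of $J_t$ and a complete graph on $b$ vertices, and extend $\rho_t$ by the identity. Let $G_\infty$ be the inverse limit, in which two vertices are adjacent iff they are adjacent at every stage. By (2), the limit of the $J_t$ has no odd cycle. Hence
\[\chi(G_t)\geq a\ \text{ for all finite }t,\qquad\chi(G_\infty)=b.\]

\begin{lemma}\label{lem.limit}
If $\phi$ is canonical and valid on $T[G_t]$ for all finite $t$, then it is valid on $T[G_\infty]$.
\end{lemma}

\begin{proof}
The frame $T[G_\infty]$ is the inverse limit of the finite frames $T[G_t]$. It is a compact space in which each $R(s)$ is closed. By (1), the projections are bounded morphisms. Choose a valuation under which the variables denote exactly the countably many preimages of subsets of finite stages. Each formula is then evaluated as at some finite stage. So its truth set is clopen, and all members of $\KW+\phi$ are true everywhere. Thus $\thy$ is an injection into the canonical frame of $\KW+\phi$.

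We claim that $\thy$ maps $R(s)$ onto $R^c(\thy(s))$. If $s$ is a sink, then $\thy(s)$ is unerring and the claim is clear. Otherwise the image of $s$ in $T[G_0]$ is irreflexive. So $s\vDash Wp$, where $p$ denotes the complement of the fibre of that image. The claim now follows as in Prop.~\ref{prop.canonical}, with compactness of $R(s)$ in place of saturation.

Therefore $T[G_\infty]$ is isomorphic to a generated subframe of the canonical frame, and it validates $\phi$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.dichotomy}(2)]
Canonicity is Prop.~\ref{prop.canonical}. Take $T$ from Prop.~\ref{prop.templates}, and suppose that $\KW+\Gamma=\Log(\C)$.

If each member of $\Gamma$ has at most $\nu$ variables, let $G$ be a complete graph on $2^\nu+1$ vertices. Then $T[G]$ validates $\Gamma$ by Lemma~\ref{lem.repair}, contrary to Lemma~\ref{lem.refute}.

Suppose that the set $\Gamma_0$ of non-canonical members of $\Gamma$ is finite. By Lemma~\ref{lem.repair}, choose $b\geq2$ such that $T[G]\vDash\Gamma_0$ whenever $\chi(G)\geq b$. The formula $\theta_b$ of Lemma~\ref{lem.refute} is derivable from $\Gamma_0$ and a finite set $\Gamma_1\subseteq\Gamma$ of canonical formulas. Choose $a\geq2$ such that $T[G]\vDash\Gamma_1$ whenever $\chi(G)\geq a$, and form the graphs $G_t$ for $a$ and $b$.

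Every $T[G_t]$ validates $\Gamma_1$, so $T[G_\infty]$ does by Lemma~\ref{lem.limit}. Since $\chi(G_\infty)=b$, this frame also validates $\Gamma_0$ and refutes $\theta_b$. This is a contradiction.
\end{proof}

\section{Radical Ignorance}\label{sec.ri}

The language $\mathcal{L}(I_R)$ has the single modality $I_R$, where $I_R\phi$ means $W\phi\lor W\neg\phi$. Conversely, $W\phi$ is equivalent to $I_R\phi\land\neg\phi$. This gives translations in both directions, which preserve truth and variables and commute with substitution.

Fan~\cite{Fan} gives a system $\mathbf{K^{RI}}$ that is sound and complete for all frames. Its rules are modus ponens and the rule that infers $I_R\phi\land\neg\phi\to I_R\psi\lor\psi$ from $\phi\to\psi$. Its canonical relation is the translation of $R^c$.

\begin{theorem}
Thm.~\ref{thm.dense} and Thm.~\ref{thm.dichotomy} hold with $\mathcal{L}(I_R)$ in place of $\LW$ and $\mathbf{K^{RI}}$ in place of $\KW$.
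\end{theorem}

\begin{proof}
Suppose that a calculus with at most $\nu$ variables in each rule proves exactly the $\mathcal{L}(I_R)$-formulas valid on dense frames. Every $\LW$-formula is equivalent to an $\mathcal{L}(I_R)$-formula, so the translated rules are admissible for $\mathbf{De^W}$. By Prop.~\ref{prop.rules}, the translations of all theorems lie in $\Th(\K)$. This contradicts Prop.~\ref{prop.notin}.

For the classification, we use the completeness of the two minimal systems. Each proves the translations of the other's axioms. The conclusions of their modal rules are provably equivalent under translation, and each formula is provably equivalent to its double translation. So derivations from additional axioms translate in both directions, and corresponding extensions have isomorphic canonical frames. Hence finiteness, numbers of variables, canonicity and strong completeness all transfer.
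\end{proof}

\section{Conclusion and Discussions}\label{sec.conclusion}

We have determined which Lemmon--Scott classes have a logic of false belief, or of radical ignorance, that is finitely axiomatizable over the minimal logic. The transitive and Euclidean results of~\cite{Fan} extend to all tame classes. For every other Lemmon--Scott class, infinitely many non-canonical axioms are needed. For dense frames, no schematic rules in a bounded number of variables suffice, so the growing number of variables in Prop.~\ref{prop.de} cannot be avoided.

Two questions remain open. First, the proof of Thm.~\ref{thm.dense} uses density essentially in Lemmas~\ref{lem.commute} and~\ref{lem.premise}. We do not know whether additional schematic rules yield a finite calculus for some other non-tame class, such as the weakly directed frames. Second, the theorem does not cover rules with side conditions, such as the freshness of a variable. It would be interesting to know whether one such rule can replace the sequence $\text{De}_n$.

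\begin{thebibliography}{99}

\bibitem{DY} Y.~Ding and Y.~Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

\bibitem{Fan} J.~Fan. Logics of false belief and radical ignorance. arXiv:2404.07442, 2024.

\bibitem{Fine} K.~Fine. Some connections between elementary and modal logic. In S.~Kanger, editor, \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 15--31. North-Holland, 1975.

\bibitem{GV} D.~R. Gilbert and G.~Venturi. Neighborhood semantics for logics of unknown truths and false beliefs. \emph{Australasian Journal of Logic}, 14, 2017.

\bibitem{GH} R.~Goldblatt and I.~Hodkinson. The McKinsey--Lemmon logic is barely canonical. \emph{Australasian Journal of Logic}, 5:1--19, 2007.

\bibitem{HV} I.~Hodkinson and Y.~Venema. Canonical varieties with no canonical axiomatisation. \emph{Transactions of the American Mathematical Society}, 357:4579--4605, 2005.

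\bibitem{Hughes} G.~E. Hughes. Every world can see a reflexive world. \emph{Studia Logica}, 49:175--181, 1990.

\bibitem{Kikot} S.~Kikot. A dichotomy for some elementarily generated modal logics. \emph{Studia Logica}, 103, 2015. arXiv:1406.5700.

\bibitem{LS} E.~J. Lemmon, in collaboration with D.~Scott. \emph{An Introduction to Modal Logic}. Blackwell, 1977.

\bibitem{Steinsvold} C.~Steinsvold. Being wrong: Logics for false belief. \emph{Notre Dame Journal of Formal Logic}, 52(3):245--253, 2011.

\end{thebibliography}

\end{document}
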